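# Minimax Learning of Nonlinear Models: Exact Values for the True Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is minimax ($H^\infty$) optimal for linear regression, with value 1. Azizan and Hassibi extended this to nonlinear models by replacing the prediction error with a Bregman-type surrogate, which can be negative. We ask what the value and the optimal algorithm become when the *true* prediction error is kept. For a leaky ReLU neuron with slopes $\alpha<\beta$ and a small step size $\eta$, the value in high dimension is exactly $1+\frac{(\beta-\alpha)^2}{4\alpha\beta(1-\eta\alpha\beta)}$. Backpropagation does not attain it. The optimal algorithm replaces the derivative of the activation by the harmonic mean of the two slopes. More generally, we give an exact formula for learning the first layer of any positively homogeneous network, at every step size, with a lower bound that applies to all online predictors. We determine when the value is finite, and show that the optimal algorithm then converges to the nearest interpolating solution. Finally, we compute small-step values in fixed dimension. For a ReLU neuron with $m$ weights, the value is $m+1$.

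## 1 Introduction

For a linear model, SGD with a small step size never amplifies uncertainty: the energy of its errors is at most that of the noise and the initial error. No algorithm guarantees a smaller ratio (Hassibi et al., 1994). Azizan & Hassibi (2019) showed that the minimax value remains 1 for nonlinear models and general mirror maps, if the prediction error is measured by
$$D_{L_i}(w,w_{i-1})=L_i(w)-L_i(w_{i-1})-\nabla L_i(w_{i-1})^\top(w-w_{i-1}),$$
where $L_i$ is the loss on the $i$-th data point. For the square loss of a linear model, this is half the squared prediction error. For a nonlinear model, as they point out, it can be negative. It is therefore natural to ask *what the value of their minimax problem is when the true prediction error is put back, and whether SGD still attains it.*

Earlier work gives local or one-sided information. Backpropagation is locally $H^\infty$ optimal (Hassibi et al., 1994), and Hassibi & Kailath (1995) describe global estimators that are infinite-dimensional. Rupp & Sayed (1997) give sufficient step-size conditions for the perceptron update on one neuron to have finite energy gain. Helmbold et al. (1996) and Kivinen et al. (2006) prove worst-case bounds after changing to a loss matched to the activation. For noiseless data, Doron-Arad et al. (2026) show that one ReLU can be learned with dimension-free total loss, while sums of ReLUs force a loss logarithmic in the dimension. They leave the nearly noiseless case open. To our knowledge, the exact global value was not known for any nonlinear neuron.

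### 1.1 Our Contribution

We first treat a leaky ReLU neuron (Section 3). We obtain its high-dimensional value in closed form at every step size, identify an optimal algorithm, and show that backpropagation is suboptimal. For the common slopes $0.01$ and $1$, and small steps, the optimal ratio is about 25.5, whereas that of backpropagation exceeds 2500.

Our main result (Section 4) covers the first layer of any positively homogeneous network. It reduces the minimax problem, over all horizons and all algorithms, to a supremum over a single random vector. A memoryless rank-one update is optimal, even among randomized predictors that need not use the model.

Section 5 characterizes the networks of finite value, proves convergence and implicit regularization for them, and gives exact values for a neuron in fixed dimension. The longer proofs are in the appendix.

## 2 Preliminaries

The data are $y_i=h(Wx_i)+v_i$, where $x_i\in\mathbb R^m$, $\|x_i\|\le1$, the matrix $W\in\mathbb R^{k\times m}$ is unknown, and the noise $v_i$ is arbitrary. The known map $h:\mathbb R^k\to\mathbb R^q$ is nonzero, Lipschitz and *positively homogeneous*: $h(sz)=sh(z)$ for $s\ge0$. This includes bias-free networks of any depth with ReLU, leaky ReLU or max units, whose first layer is being learned. Matrices carry the Frobenius norm.

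An estimator starts from a given $W_0$ and computes $W_i$ deterministically from the first $i$ data points. Its innovations and prediction errors are
$$e_i=y_i-h(W_{i-1}x_i),\qquad e_{p,i}=h(Wx_i)-h(W_{i-1}x_i).$$
For $\eta>0$, we study
$$V_m(\eta)=\sup_{T\ge1}\ \inf_{\{W_i\}}\ \sup_{W,\{x_i\},\{v_i\}}\ \frac{\|W-W_T\|^2+\eta\sum_{i=1}^T\|e_{p,i}\|^2}{\|W-W_0\|^2+\eta\sum_{i=1}^T\|v_i\|^2}.\tag{1}$$
Ratios $0/0$ are ignored, and a positive number divided by zero is $\infty$. Note that the worst case includes the inputs, which the estimator does not see in advance. For $h(z)=z$ and $\eta\le1$, the classical result says that the value is 1 and is attained by SGD with step size $\eta$.

An *unrestricted predictor* may replace $h(W_{i-1}x_i)$ by any randomized function of the past data and $x_i$. Its numerator in (1) is averaged over its own randomness. For a random vector, we write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$.

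## 3 Warm-up: A Single Leaky ReLU Neuron

Let $k=q=1$, write $w$ for the weight vector, and let $h$ be $\sigma(z)=\max(\alpha z,\beta z)$ with $0<\alpha<\beta$. Define
$$\omega=\frac{2\alpha\beta}{\alpha+\beta},\qquad \rho=\frac{\beta-\alpha}{\beta+\alpha},$$
and consider the update
$$w_i=w_{i-1}+\eta\,\omega\,e_ix_i.\tag{2}$$
This is SGD with $\sigma'(x_i^\top w_{i-1})$ replaced by the harmonic mean $\omega$. Updates with a constant in place of the derivative are known as the perceptron rule, GLM-tron (Kakade et al., 2011) and the straight-through estimator (Bengio et al., 2013).

### 3.1 An Energy Identity

The following relation adds one term to Lemma 1 of Azizan & Hassibi (2019). It is also close to the energy argument of Rupp & Sayed (1997).

**Lemma 1.** *Let $r_i=|\sigma(x_i^\top w)|-|\sigma(x_i^\top w_{i-1})|$. The iterates (2) satisfy*
$$\|w-w_{i-1}\|^2+\eta v_i^2=\|w-w_i\|^2+\eta\left(1-\eta\omega^2\|x_i\|^2\right)e_i^2+\eta e_{p,i}^2-2\eta\rho\,e_ir_i.$$

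Indeed, $\omega z=\sigma(z)-\rho|\sigma(z)|$ for every $z$, so $\omega x_i^\top(w-w_{i-1})=e_{p,i}-\rho r_i$. The lemma follows by expanding $\|w-w_i\|^2$ and $v_i^2=(e_i-e_{p,i})^2$.

Suppose $\eta\omega^2<1$. Using $\|x_i\|\le1$ and $|r_i|\le|e_{p,i}|$, completing the square in $e_i$, and summing over $i$, we obtain
$$\|w-w_T\|^2+\eta\Big(1-\frac{\rho^2}{1-\eta\omega^2}\Big)\sum_{i=1}^Te_{p,i}^2\le\|w-w_0\|^2+\eta\sum_{i=1}^Tv_i^2.\tag{3}$$

### 3.2 Minimax Optimality of the Harmonic Mean

In high dimension, no algorithm improves on the ratio that (3) provides.

**Theorem 2.** *Let $\eta_*=1/(\omega\beta)$. Then*
$$\lim_{m\to\infty}V_m(\eta)=\begin{cases}1+\dfrac{(\beta-\alpha)^2}{4\alpha\beta\,(1-\eta\alpha\beta)},&\eta\le\eta_*,\\[2mm] \eta\beta^2,&\eta\ge\eta_*.\end{cases}$$
*The update (2), with $\eta$ replaced by $\min(\eta,\eta_*)$, guarantees this ratio for every $m$ and $T$. The limit is the same for unrestricted predictors.*

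*Proof.* Since $\eta_*\omega^2=1-\rho$, inequality (3) applies for $\eta\le\eta_*$. It bounds the ratio by $\big(1-\rho^2/(1-\eta\omega^2)\big)^{-1}$, which is the stated expression because $\omega^2=(1-\rho^2)\alpha\beta$. At $\eta_*$, the coefficient of $\sum e_{p,i}^2$ in (3) is $\beta^{-2}$. Multiplying that inequality by $\eta\beta^2$ gives the upper bound for $\eta\ge\eta_*$.

For the lower bound we use Theorem 4 below, with $\hat z=0$. Let $Z=1/\beta$ with probability $(1+b)/2$, and $Z=-1/\alpha$ otherwise. Then $\sigma(Z)=\pm1$ has mean $b$, and $\omega\,\mathbb EZ=b-\rho$. The ratio in (4) is therefore
$$\Big(1-b^2+\frac{(b-\rho)^2}{\eta\omega^2}\Big)^{-1}.$$
Take $b=\rho/(1-\eta\omega^2)\le1$ if $\eta\le\eta_*$, and $b=1$ otherwise. ∎

Using the actual derivative is worse.

**Proposition 3.** *For every dimension and every step size $\lambda>0$, backpropagation, $w_i=w_{i-1}+\lambda\sigma'(x_i^\top w_{i-1})e_ix_i$ with $\sigma'(0)\in[\alpha,\beta]$, has a worst-case ratio, over all horizons, of at least*
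$$1+\frac{(\beta^2-\alpha^2)^2}{4\alpha^2\beta^2}.$$

The proof is in Appendix B. As $\eta\to0$, this exceeds 1 by $(\alpha+\beta)^2/(\alpha\beta)>4$ times as much as the optimal value does.

## 4 Main Result: The Minimax Value of a Homogeneous Network

For general $h$, define
$$\Gamma(\eta)=\sup_{\hat z,\,Z}\ \frac{\mathbb E\|h(Z)-h(\hat z)\|^2}{\operatorname{Var}h(Z)+\eta^{-1}\|\mathbb EZ-\hat z\|^2},\tag{4}$$
where $\hat z\in\mathbb R^k$ and $Z$ is a finitely supported random vector in $\mathbb R^k$. Taking $\hat z=\mathbb EZ$ shows that $\Gamma(\eta)\ge1$.

**Theorem 4.** *For every $\eta>0$ and any initializations,*
$$V_m(\eta)\le\Gamma(\eta)\ \text{ for all }m,\qquad\lim_{m\to\infty}V_m(\eta)=\Gamma(\eta).$$
*The same holds for unrestricted predictors. If $\Gamma=\Gamma(\eta)$ is finite, then for each $(\hat z,y)$ there is a vector $g=g(\hat z,y)$ such that*
$$\|z-\hat z-g\|^2+\frac\eta\Gamma\|h(z)-h(\hat z)\|^2\le\|z-\hat z\|^2+\eta\|y-h(z)\|^2\quad\text{for all }z\in\mathbb R^k.\tag{5}$$
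*For any such choice, the update*
$$W_i=W_{i-1}+g(W_{i-1}x_i,\,y_i)\,x_i^\top\tag{6}$$
*guarantees the ratio $\Gamma$ for every $m$ and $T$.*

The proof is in Appendix A. To interpret (4), think of $\hat z$ as the estimator's guess of $Wx_i$, and of $Z$ as the uncertainty about $Wx_i$ that remains after the label is seen. Nature pays for the variance of $h(Z)$ with noise, and for the shift $\mathbb EZ-\hat z$ with the norm of $W$.

One would expect nature also to pay for the variance of $Z$ with the norm of $W$. The heart of the proof is that this cost can be made negligible. We encode the fluctuations of $Z$ in a tree of affine codes over a prime field, so that the same coordinates of $W$ are reused at every level without being revealed.

## 5 Finiteness, Implicit Regularization, and Fixed Dimension

### 5.1 Networks with Finite Value

**Corollary 5.** *(i) $\Gamma(\eta)=1$ if and only if $h$ is linear and $\eta\|h\|_{\rm op}^2\le1$.*

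*(ii) If $\Gamma(\eta)<\infty$, there is a subspace $N\subseteq\mathbb R^k$ such that*
$$h(z)=h(z')\iff z-z'\in N.\tag{7}$$
*The converse holds if $h$ is linear on each of finitely many polyhedral cones covering $\mathbb R^k$.*

The proof is in Appendix C. Thus the value 1 singles out linear models. A deep leaky ReLU network whose fixed layers have full column rank has finite value. With a scalar output, (7) and continuity force $N$ to have codimension one. Consequently, *a scalar-output network has finite high-dimensional value only if it reduces to one neuron with a strictly monotone activation.* In particular, a single ReLU has infinite value, even for unrestricted predictors, although its noiseless loss is dimension-free.

### 5.2 Convergence and Implicit Regularization

**Proposition 6.** *Suppose that $\Gamma(\eta)<\infty$ and that $\mathcal W=\{W: h(Wx_i)=y_i,\ i=1,\dots,n\}$ is nonempty. If (6) cycles through these data, then from any $W_0$ it converges to $\arg\min_{W\in\mathcal W}\|W-W_0\|$.*

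*Proof.* For $W\in\mathcal W$ the noise is zero. Inequality (8) of Appendix A then shows that $\|W-W_i\|$ is nonincreasing and that $e_i\to0$. Setting $z=\hat z$ in (5) gives $\|g\|^2\le\eta\|e_i\|^2$, so the steps tend to zero. Hence any cluster point $W_\infty$ fits all $n$ data points, and monotonicity gives $W_i\to W_\infty$.

Setting $z=\hat z+sd$ in (5), with $d\in N$ and $s\to\pm\infty$, gives $g\perp N$. For $W\in\mathcal W$, (7) gives $(W-W_\infty)x_i\in N$. Every step $gx_i^\top$, and hence $W_\infty-W_0$, is therefore orthogonal to $W-W_\infty$. ∎

For one invertible neuron, this implicit bias was identified by Boffi et al. (2022).

### 5.3 A Neuron in Fixed Dimension

The lower bound in Theorem 4 uses a very large $m$. For the deterministic estimators in (1), we can say exactly how the value of a neuron grows with $m$. Here we allow $\alpha=0$, with $\beta/0=\infty$.

**Theorem 7.** *Let $\sigma(z)=\max(\alpha z,\beta z)$ with $0\le\alpha<\beta$, and set*
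$$\kappa=\min(m,\beta/\alpha),\qquad\gamma_m=1+\kappa\Big(\frac{\beta-\alpha}{\beta+\kappa\alpha}\Big)^2.$$
*There is a universal constant $C$ such that $V_m(\eta)\le\gamma_m\big(1+C(\eta\beta^2m)^{1/3}\big)$ whenever $\eta\beta^2m\le1$. If $\kappa$ is an integer, then $V_m(\eta)\ge\gamma_m$ for all $\eta$, and so*
$$\lim_{\eta\to0}V_m(\eta)=\gamma_m.$$
*In particular, for the ReLU this limit is $m+1$.*

The proof is in Appendix D. For the slopes $0.01$ and $1$, the small-step value increases until $m=100$, where it reaches the small-step value of Theorem 2, and is constant afterwards.

## 6 Concluding Remarks

With the true prediction error, the high-dimensional minimax problem is still solved by a memoryless update. Its value now measures the nonlinearity of the model, and the optimal update need not be a gradient step on the square loss.

Several questions remain. We have not determined $V_m(\eta)$ with both $m$ and $\eta$ fixed, or its small-step limit when $\beta/\alpha<m$ is not an integer. The estimator behind Theorem 7 is inefficient for $m<\beta/\alpha$, and we make no claim about the cost of solving (5) for a general network. It would also be interesting to find the analogue of (4) for non-Euclidean potentials.

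# Supplementary Material

## A Proof of Theorem 4

### A.1 The Upper Bound

Assume $\Gamma<\infty$ and fix $(\hat z,y)$. We argue as in the standard proof of Kirszbraun's extension theorem. Let $F(g,z)$ be the left side of (5) minus the right side. For finitely supported $Z$ and $g=\mathbb EZ-\hat z$, definition (4) gives
$$\mathbb EF(g,Z)\le-\|\mathbb EZ-\hat z\|^2+\frac\eta\Gamma\mathbb E\|h(Z)-h(\hat z)\|^2-\eta\operatorname{Var}h(Z)\le0.$$
Given finitely many points $z$, apply the minimax theorem to distributions on these points and to $g$ in the convex hull of the points $z-\hat z$. It yields a single $g$ with $F(g,z)\le0$ at all of them. The sets $\{g:F(g,z)\le0\}$ are compact, so they all have a common point. This proves (5).

With $z=Wx_i$ and $\hat z=W_{i-1}x_i$, the update (6) satisfies
$$\|W-W_{i-1}\|^2-\|W-W_i\|^2=2g^\top(z-\hat z)-\|g\|^2\|x_i\|^2\ge\frac\eta\Gamma\|e_{p,i}\|^2-\eta\|v_i\|^2.\tag{8}$$
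Summing and using $\Gamma\ge1$ bounds the ratio by $\Gamma$.

### A.2 The Lower Bound

Fix $\hat z$, a prime $M$, a map $\zeta:\mathbb Z_M\to\mathbb R^k$, an integer $H\ge1$ and $\delta\in(0,1/2)$. Regard $\zeta$ as a random vector under the uniform distribution on $\mathbb Z_M$, with mean $\bar\zeta$. We construct a random instance that does not depend on the predictor.

**The tree.** Take the complete $M$-ary tree of height $H$. Denote the children of a node $\nu$ by $\nu i$, $i\in\mathbb Z_M$, and let $s_\nu^2$ be the number of leaves below $\nu$. Over the internal nodes, $\sum_\nu s_\nu^2=HM^H$.

Draw a phase $c_{\rm root}$, and a slope $J_\nu$ for each internal node, independently and uniformly from $\mathbb Z_M$. Define the other phases by
$$c_{\nu i}=c_\nu+iJ_\nu .$$
Each $c_\nu$ is uniform and independent of the whole collection of slopes.

**The weights.** For all sufficiently large $m$, the kernel of $W_0$ contains orthonormal vectors $a_{\lambda,t}$, $b_{\nu,j}$ and $o$, indexed by leaves $\lambda$, internal nodes $\nu$, and $t,j\in\mathbb Z_M$. Let $W$ agree with $W_0$ on their orthogonal complement, and set
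$$Wa_{\lambda,t}=\frac{\zeta(c_\lambda-t)-\bar\zeta}{\delta},\qquad Wb_{\nu,j}=\frac{s_\nu(\bar\zeta-\hat z)\,\mathbf 1\{J_\nu=j\}}{\sqrt{1-2\delta^2}},\qquad Wo=\frac{M^{H/2}\hat z}{\delta}.$$
Then
$$\|W-W_0\|^2=HM^H\left[\frac{\|\bar\zeta-\hat z\|^2}{1-2\delta^2}+\frac{M\operatorname{Var}\zeta+\|\hat z\|^2}{H\delta^2}\right].\tag{9}$$

**The inputs.** Visit the internal nodes in a fixed order of nondecreasing height. At $\nu$, present in turn, for $j=0,\dots,M-1$,
$$x_{\nu,j}=\frac{\delta}{s_\nu}\sum_{i\in\mathbb Z_M}\ \sum_{\lambda\text{ below }\nu i}a_{\lambda,\;c_\lambda-c_{\nu i}+ij}+\sqrt{1-2\delta^2}\;b_{\nu,j}+\frac{\delta s_\nu}{M^{H/2}}\,o .$$
(A leaf counts as below itself.) We have $\|x_{\nu,j}\|\le1$. The differences $c_\lambda-c_{\nu i}$ involve only slopes of proper descendants of $\nu$, so these inputs depend only on slopes of earlier nodes.

The image under $W$ of the first term is
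$$\frac{s_\nu}{M}\sum_{i\in\mathbb Z_M}\Big(\zeta\big(c_\nu+i(J_\nu-j)\big)-\bar\zeta\Big).$$
If $j\ne J_\nu$, the argument of $\zeta$ runs through $\mathbb Z_M$, because $M$ is prime, and the sum vanishes. Therefore
$$Wx_{\nu,j}=\begin{cases}s_\nu\,\zeta(c_\nu),&j=J_\nu,\\ s_\nu\,\hat z,&j\ne J_\nu.\end{cases}$$

**The labels.** Report $s_\nu\,\mathbb Eh(\zeta)$ if $j=J_\nu$, and $s_\nu h(\hat z)$ otherwise. By homogeneity, the expected noise energy at $\nu$ is $s_\nu^2\operatorname{Var}h(\zeta)$. All inputs and labels are functions of the slopes alone.

**The errors.** Let $u=h(\zeta(c_\nu))-h(\hat z)$. The noiseless output at $(\nu,j)$ is $s_\nu h(\hat z)+s_\nu u\,\mathbf 1\{J_\nu=j\}$.

Condition on the earlier slopes, on the predictor's randomness, and on the event $J_\nu\ge j$. The prediction is then fixed. The event $J_\nu=j$ has conditional probability $p_j=1/(M-j)$, and $c_\nu$ is uniform and independent of it. The conditional mean squared error is thus at least
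$$s_\nu^2\big(p_j\mathbb E\|u\|^2-p_j^2\|\mathbb Eu\|^2\big)\ge s_\nu^2\,p_j(1-p_j)\,\mathbb E\|u\|^2.$$
Since $\Pr(J_\nu\ge j)=1/(Mp_j)$ and $\sum_jp_j\le1+\log M$, the expected error energy at $\nu$ is at least $s_\nu^2\big(1-\frac{1+\log M}M\big)\mathbb E\|u\|^2$.

**Conclusion.** Suppose a predictor guarantees the ratio $G$. Average its guarantee over this instance, drop $\|W-W_T\|^2$, and use (9). This gives
$$\Big(1-\frac{1+\log M}M\Big)\mathbb E\|h(\zeta)-h(\hat z)\|^2\le G\left[\operatorname{Var}h(\zeta)+\frac{\|\bar\zeta-\hat z\|^2}{\eta(1-2\delta^2)}+\frac{M\operatorname{Var}\zeta+\|\hat z\|^2}{\eta H\delta^2}\right].$$
If $G$ can be guaranteed for all horizons in arbitrarily large dimensions, we may let $H\to\infty$ and then $\delta\to0$. Finally, given a finitely supported $Z$, let $M\to\infty$ through the primes, choosing $\zeta$ with values in the support of $Z$ and with law tending to that of $Z$. We obtain $G\ge\Gamma(\eta)$. ∎

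## B Proof of Proposition 3

Fix a unit vector $x$ and let $w=x$. Since $\sigma'\ge\alpha>0$, one sample with input $x$ and a suitable label makes $x^\top w_1=-\xi$, where $\xi\in(0,1)$. Put $t=(\beta^2-\alpha^2)/(\beta^2+\alpha^2)$. Now alternate the inputs $-\xi x$ and $\xi x$, choosing the labels so that the innovations are $\alpha t\xi$ and $\beta t\xi$, respectively.

The first step uses the derivative $\beta$ and lowers $x^\top w_i$ by $\lambda\alpha\beta t\xi^2$. The second uses the derivative $\alpha$ and restores it. The iterates are therefore periodic.

Up to $O(\xi^2)$, the two prediction errors are $-\alpha\xi$ and $\beta\xi$, and the two noise values are $\alpha(1+t)\xi$ and $-\beta(1-t)\xi$. Letting $T\to\infty$ and then $\xi\to0$, the ratio tends to
$$\frac{\alpha^2+\beta^2}{\alpha^2(1+t)^2+\beta^2(1-t)^2}=\frac{(\alpha^2+\beta^2)^2}{4\alpha^2\beta^2}=1+\frac{(\beta^2-\alpha^2)^2}{4\alpha^2\beta^2}.\qquad∎$$

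## C Proof of Corollary 5

(i) If $\Gamma=1$, taking $\hat z=\mathbb EZ$ in (4) gives $\mathbb Eh(Z)=h(\mathbb EZ)$ for all $Z$. So $h$ is affine, and hence linear. For linear $h$, the numerator of (4) is $\operatorname{Var}h(Z)+\|h(\mathbb EZ-\hat z)\|^2$, so $\Gamma=\max(1,\eta\|h\|_{\rm op}^2)$.

(ii) Suppose $\Gamma<\infty$. Let $Z$ equal $z_0$ or $z_1$ with probabilities $1-t$ and $t$, and let $\hat z=z_t=(1-t)z_0+tz_1$. Then (4) gives
$$\|h(z_t)-h(z_0)\|^2\le\Gamma\,t\,\|h(z_1)-h(z_0)\|^2,\qquad0<t<1.\tag{10}$$
If $h$ takes equal values at two distinct points, (10) shows that it is constant between them. Let $I$ be the maximal interval of their line that contains them and on which $h$ is constant.

Suppose $I$ had an endpoint $z'$. Fix $z_1\in I\setminus\{z'\}$, and let $z_0\to z'$ from outside $I$ with $h(z_0)\ne h(z')$. Then $z'=z_t$ with $t\to0$, while (10) gives $1\le\Gamma t$, a contradiction. So $h$ is constant on the entire line.

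Being Lipschitz, $h$ is then bounded on every parallel line. Sending $z_1$ to infinity in (10), with $z_0$ and $z_t$ fixed, shows that it is constant on each of them. The directions along which $h$ is everywhere constant form a subspace $N$, and (7) follows.

Conversely, assume (7), and let $P$ be the orthogonal projection onto $N^\perp$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. For two of the cones $Q,Q'$, apply it to the polyhedron $\{(z,z')\in Q\times Q':h(z)=h(z')\}$, on which $Pz=Pz'$. Since there are finitely many pairs of cones, we get $\|P(z-z')\|\le K\|h(z)-h(z')\|$ for all $z,z'$ and some $K$. Hence $\operatorname{Var}PZ\le K^2\operatorname{Var}h(Z)$. If $h=h\circ P$ is $L$-Lipschitz, then
$$\mathbb E\|h(Z)-h(\hat z)\|^2\le L^2\big(K^2\operatorname{Var}h(Z)+\|\mathbb EZ-\hat z\|^2\big),$$
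so $\Gamma<\infty$. ∎

## D Proof of Theorem 7

### D.1 The Lower Bound

Let $\kappa\le m$ be an integer. Take unit vectors $a_0,\dots,a_\kappa$ with sum zero and pairwise inner products $-1/\kappa$. Draw $w$ uniformly from the points $-\kappa a_j$. Each $\sigma(a_j^\top w)$ equals $-\kappa\alpha$ with probability $1/(\kappa+1)$, and $\beta$ otherwise. Its mean and variance are
$$b=\frac{\kappa(\beta-\alpha)}{\kappa+1},\qquad s^2=\frac{\kappa(\beta+\kappa\alpha)^2}{(\kappa+1)^2}.$$
At time $i$, present an $a_j$ with $a_j^\top w_{i-1}\le0$, and the label $b$. The resulting data do not depend on $w$, and every prediction is at most 0. Thus $\mathbb Ev_i^2=s^2$ and $\mathbb Ee_{p,i}^2\ge s^2+b^2=\gamma_ms^2$. Letting $T\to\infty$ gives $V_m(\eta)\ge\gamma_m$.

### D.2 Replacing a Distribution by One Weight Vector

If $m\ge\beta/\alpha$, then $m\ge2$, and the upper bound follows from Theorem 2, which gives $V_m(\eta)\le\gamma_m/(1-\eta\alpha\beta)$. From now on, assume $m<\beta/\alpha$, and write
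$$r=\alpha/\beta,\qquad n=m+1,\qquad\gamma=\gamma_m=\frac{n(1+mr^2)}{(1+mr)^2}.$$
We need a dimension-dependent refinement of the Kantorovich inequality.

**Lemma 8.** *Let $0<r<1/m$. For every probability vector $\theta\in\mathbb R^n$, there is a probability vector $\pi$ with the same support such that, summing over this support,*
$$\sum_j\frac{\theta_j^2c_j^2}{\pi_j}\le\gamma\Big(\sum_j\theta_jc_j\Big)^2\qquad\text{for all }c\in[r,1]^n.$$

*Proof.* Put
$$t=\frac{nr}{1+mr^2}=1-\frac{(1-r)(1-mr)}{1+mr^2}\in(0,1),\qquad A=\frac{2t}{1+t},\qquad B=n(1-A).$$
Let $D_j=A+B\theta_j$, $P=\sum_j\theta_j/D_j$, and $\pi_j=\theta_j/(PD_j)$. Write $d_j=\theta_j-1/n$ and $Q=B\sum_{j=1}^nd_j^2$. Then
$$\sum_j\theta_jD_j=1+Q,\qquad Q\le m(1-A)\le m(1-t).$$
Since $D_j=1+Bd_j$, we have $\theta_j/D_j=1/n+Ad_j-ABd_j^2/D_j$. Summing over all $j$ gives
$$P\le1-\frac{A}{A+B}\,Q=1-\frac{2r\,Q}{2r+(1-r)(1-mr)}\le1-rQ.$$

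After taking square roots, the claim compares a convex function of $c$ with a linear one. It is therefore enough to consider $c\in\{r,1\}^n$. Let $s=\sum_{j:c_j=1}\theta_j$, $S=\sum_j\theta_jc_j=r+(1-r)s$, and $\xi=nS/(1+mr)$. Then
$$\sum_j\theta_jD_jc_j^2\le r^2(1+Q)+(1-r^2)(As+Bs^2)=\gamma S^2+r^2\big(Q-m(1-\xi)^2\big).$$
The equality holds because both quadratics in $s$ agree at $s=0$ and $s=1/n$, and both have leading coefficient $n(1-r)^2(1-mr)/(1+mr)$.

Next, $(1-\xi)^2-(1-t)(1-\xi^2/t)=(\xi-t)^2/t\ge0$. Together with $0\le Q\le m(1-t)$, this gives $Q-m(1-\xi)^2\le Q\xi^2/t$. Since $\gamma S^2=r\xi^2/t$, we conclude that
$$\sum_j\frac{\theta_j^2c_j^2}{\pi_j}=P\sum_j\theta_jD_jc_j^2\le(1-rQ)(1+rQ)\,\gamma S^2\le\gamma S^2.\qquad∎$$

The next lemma plays the role of the vote in weighted majority (Littlestone & Warmuth, 1994), and of the central point in cutting-plane learners (Maass & Turán, 1994).

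**Lemma 9.** *For every finitely supported distribution $\mu$ on $\mathbb R^m$, there is a $\hat w$ such that*
$$\big(y-\sigma(x^\top\hat w)\big)^2\le\gamma\,\mathbb E_{w\sim\mu}\big(y-\sigma(x^\top w)\big)^2\qquad\text{for all }x,y.$$

*Proof.* If $\alpha=0$, then $\gamma=m+1$. By the centerpoint theorem (Rado, 1946), there is a $\hat w$ such that every closed half-space containing it has mass at least $1/(m+1)$. As $\sigma$ is monotone, $|y-\sigma(x^\top w)|\ge|y-\sigma(x^\top\hat w)|$ on such a half-space, which proves the claim.

Let $\alpha>0$. For given $x\ne0$ and $y$, denote the right side by $s^2$, with $s\ge0$. The requirement on $\hat w$ consists of the two half-spaces
$$\epsilon\,(x^\top\hat w-b)\ge0,\qquad b=\sigma^{-1}(y-\epsilon s),\quad\epsilon=\pm1.$$
Those with $y=0$ and $x$ a coordinate vector cut out a compact set. So if there were no common point, compactness and Helly's theorem would give at most $n$ half-spaces with empty intersection. By Farkas' lemma, there would be $\lambda_j\ge0$ with
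$$\sum_j\lambda_j\epsilon_j(x_j^\top w-b_j)<0\qquad\text{for every }w.$$

Put $u_j(w)=\epsilon_j\big(y_j-\sigma(x_j^\top w)\big)$, so that $\mathbb E_\mu u_j^2=s_j^2/\gamma$. The slopes of $\sigma$ lie in $[\alpha,\beta]$, so
$$\alpha\,\epsilon_j(x_j^\top w-b_j)=c_j(w)\big(s_j-u_j(w)\big)\quad\text{for some }c_j(w)\in[r,1].$$
Terms with $\lambda_js_j=0$ vanish on the support of $\mu$, and we discard them. Let $\theta$ be the probability vector proportional to the remaining $\lambda_js_j$, padded with zeros, and take $\pi$ from Lemma 8. On the support of $\mu$, Cauchy–Schwarz gives
$$\sum_j\theta_jc_j<\sum_j\theta_jc_j\frac{u_j}{s_j}\le\Big(\sum_j\theta_jc_j\Big)\Big(\gamma\sum_j\pi_j\frac{u_j^2}{s_j^2}\Big)^{1/2}.$$
Thus $\gamma\sum_j\pi_ju_j^2/s_j^2>1$ throughout the support. But its mean is 1, a contradiction. ∎

### D.3 Choosing the Distributions

We use exponential weights on a tree of nets, as in Cesa-Bianchi et al. (2017), with temperatures chosen to remove the dependence on $T$. Below, $C_1$ and $C_2$ are universal constants.

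**Lemma 10.** *Fix $T$ and $\varepsilon\in(0,1]$. Let $\ell_1,\dots,\ell_T\ge0$ be functions on $\mathbb R^m$ whose square roots are $\beta$-Lipschitz. One can choose finitely supported distributions $\mu_i$, depending only on $\ell_1,\dots,\ell_i$ and with $\mu_0=\delta_{w_0}$, such that for all $w$,*
$$\sum_{i=1}^T\mathbb E_{\mu_{i-1}}\ell_i\le(1+\varepsilon)^3\sum_{i=1}^T\ell_i(w)+\frac{C_2\,m\beta^2}{\varepsilon^2}\|w-w_0\|^2.$$

*Proof.* **Step 1: a ball of radius $R>0$ about $w_0$.** Level 0 of the tree is $\{w_0\}$. For $1\le j\le J$, where $4^J\ge T$, level $j$ is a maximal $R2^{-j}$-separated subset of the ball. Attach each node to a nearest node of the previous level, and delete nodes that lead to no leaf at level $J$.

A volume comparison shows that each node has at most $5^m$ children. Over the leaves below a node of level $j$, $\sqrt{\ell_i}$ varies by at most $d_j=4\beta R2^{-j}$. Set $\tau_j=4\cdot2^jd_j^2/\varepsilon$.

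At a leaf, let $U$ be its cumulative loss. At a node of level $j<J$, let $U$ be $-\tau_j$ times the logarithm of the average of $e^{-U/\tau_j}$ over its children. Initially $U=0$ everywhere. Define $\mu_i$ by descending from the root, choosing each child of a level-$j$ node with probability $p\propto e^{-U/\tau_j}$.

Let $\Delta$ denote the increase of $U$ in one round. By induction, its value at a node lies between the smallest and largest losses of the leaves below. Hence $\sqrt\Delta$ varies by at most $d_j$ among the children of a level-$j$ node. Under any distribution on these children, with $\Delta'$ an independent copy,
$$\operatorname{Var}\Delta=\tfrac12\mathbb E(\Delta-\Delta')^2\le\tfrac12d_j^2\,\mathbb E\big(\sqrt\Delta+\sqrt{\Delta'}\big)^2\le2d_j^2\,\mathbb E\Delta .$$
Applied to the tilted distributions, this shows that the concave function $\phi(s)=-\tau_j\log\mathbb E_pe^{-s\Delta/\tau_j}$ satisfies
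$$\phi''(s)\ge-(2d_j^2/\tau_j)\,\phi'(s)\ge-(2d_j^2/\tau_j)\,\phi'(0).$$
The increase at the node is therefore $\phi(1)\ge(1-\varepsilon2^{-j}/4)\,\mathbb E_p\Delta$. Multiplying over the levels, the root increases by at least $(1-\varepsilon/2)\,\mathbb E_{\mu_{i-1}}\ell_i$.

For every leaf, $U(\text{root})\le U(\text{leaf})+m\log5\sum_j\tau_j$, and $\sum_j\tau_j\le128\beta^2R^2/\varepsilon$. For $w$ in the ball, the nearest leaf has loss at most $(1+\varepsilon)\ell_i(w)+2\beta^2R^24^{-J}/\varepsilon$ in each round. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, every run of at most $T$ rounds satisfies
$$\sum_i\mathbb E_{\mu_{i-1}}\ell_i\le(1+\varepsilon)^2\sum_i\ell_i(w)+C_1m\beta^2R^2/\varepsilon.\tag{11}$$
For $R=0$, this holds with $\mu_i=\delta_{w_0}$.

**Step 2: removing the radius.** Let $S_i=\sum_{j\le i}\mathbb E_{\mu_{j-1}}\ell_j$ and $K=4C_1m\beta^2/\varepsilon^2$. Work in phases. A phase that starts at the accumulated value $S$ runs Step 1 afresh with $R^2=S/K$, and ends as soon as $S_i>2S$. The first phase has $S=0$.

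Fix $w$ and put $d=\|w-w_0\|$. The phases with $R<d$ come first. If there are any, let $t$ be their last round. Then $S_{t-1}\le2Kd^2$, and round $t$ costs at most
$$\big(\sqrt{\ell_t(w)}+2\beta d\big)^2\le(1+\varepsilon)\ell_t(w)+8\beta^2d^2/\varepsilon.$$
The remaining phases obey (11). Their starting values at least double, so their values of $R^2$ sum to at most $2S_T/K$. Altogether,
$$S_T\le(1+\varepsilon)^2\sum_i\ell_i(w)+\big(2K+8\beta^2/\varepsilon\big)d^2+\frac\varepsilon2S_T.$$
Rearranging proves the lemma. ∎

### D.4 The Upper Bound

Let $G=\gamma(1+\varepsilon)^3>1$. At time $i$, let $w_{i-1}$ be the vector that Lemma 9 assigns to $\mu_{i-1}$; for $\mu_0$ we take $w_0$ itself. Write $\hat y_i=\sigma(x_i^\top w_{i-1})$, and feed Lemma 10 the loss
$$\ell_i(w)=\big(\tilde y_i-\sigma(x_i^\top w)\big)^2,\qquad\tilde y_i=\hat y_i+\frac G{G-1}\,e_i .$$
The two lemmas give
$$\sum_i\Big[(\tilde y_i-\hat y_i)^2-G\,\ell_i(w)\Big]\le\frac{\gamma C_2m\beta^2}{\varepsilon^2}\|w-w_0\|^2.$$
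Expanding with $v_i=e_i-e_{p,i}$ shows that the $i$-th summand equals $\frac G{G-1}\big(e_{p,i}^2-Gv_i^2\big)$. Hence
$$\sum_ie_{p,i}^2\le G\sum_iv_i^2+\frac{\gamma C_2m\beta^2}{\varepsilon^2}\|w-w_0\|^2.$$
The final estimate is not used for prediction, so we may report $w_T=w_0$. The ratio in (1) is then at most $\max\big(G,\ 1+\eta\gamma C_2m\beta^2/\varepsilon^2\big)$. Taking $\varepsilon=(\eta\beta^2m)^{1/3}$ completes the proof. ∎
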